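\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathbb{H}^{D}_{\alpha}}
\newcommand{\LL}{\mathbb{L}_{\rho}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{A Direct Product Theorem for Guessing Subject to Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Saito and Matsushima bounded the $\rho$-th moment of the number of guesses
subject to distortion by a minimum R\'enyi entropy. The gap between their
bounds grows with the alphabet size. We give one-shot bounds for finite
sources whose gap depends only on $\rho$, in terms of a quantity that is
superadditive over independent sources. This yields a direct product theorem.
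Suppose that $n$ independent finite sources are guessed jointly and that every
component must meet its own distortion level. For $0<\rho\le1$, the optimal
moment is at least $1/30$ of the product of the $n$ individual optimal moments,
whatever $n$ and the alphabets are. For $\rho>1$, the smallest possible ratio
is $\Gamma(1+\rho)^{1-n}$, up to a factor depending only on $\rho$. The minimum
R\'enyi entropy obeys no such law: for reproduction alphabets of size at most
$m$, its worst-case shortfall from additivity is $(n-1)\ln\ln m+O_\rho(n)$.
\end{abstract}

\section{Introduction}
\subsection{Prior Work and Research Motivation}
In guessing subject to distortion, a guesser submits reproductions one after
another until one of them is within distortion $D$ of a random variable $X$.
Let $M_\rho(X)$ be the smallest $\rho$-th moment of the number of guesses.
The following results are closest to this paper.
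\begin{itemize}
\item[1)] Arikan \cite{Arikan} bounded $M_\rho(X)$ by the {\it R\'enyi entropy}
in the lossless case. Arikan and Merhav \cite{AM} introduced distortion. For a
memoryless source $P$ and additive distortion, they showed that the normalized
exponent is $\sup_{P'}\{R(D,P')-\KL(P'\|P)/\rho\}$, where $R$ is the
{\it rate-distortion function}.
\item[2)] Saito and Matsushima \cite{SM} gave {\it one-shot} bounds in terms of
the least R\'enyi entropy $\HH(X)$ of an admissible reproduction. These
determine $\frac1\rho\ln M_\rho(X)$ up to about $\ln\ln m$, where $m$ is the
smaller alphabet size. Randomized guessing was later studied in
\cite{Kuzuoka,CM}.
\item[3)] Computing $M_1(X)$ is the weighted {\it min-sum set cover} problem.
A linear program determines its value within a factor $4$ \cite{FLT}, and
determines $M_\rho(X)$ within a factor $(1+\rho)^{1+\rho}$ for $\rho\ge1$
\cite{BBFT}.
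\item[4)] The worst-case number of guesses is a {\it covering number}. Here
joint treatment of several sources can save a great deal. The cost per copy
tends to the fractional covering number, which may be smaller by an unbounded
factor \cite{MP,Lovasz}.
\end{itemize}

In view of 4), it is natural to ask the following question about moments.
\begin{itemize}
\item[($\clubsuit$)] How much easier can it be to guess $n$ independent sources
together than the product of their individual moments suggests?
\end{itemize}
The bounds of 2), combined with random guessing, give an answer that loses a
factor growing with both $n$ and the alphabets (see (\ref{baseline})). A
constant-factor relaxation as in 3), applied to each source, incurs its constant
$n$ times. This paper answers ($\clubsuit$) up to a single factor that depends
only on $\rho$.

\subsection{Contributions}
All sources in this paper are finite. Our first contribution is a pair of
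one-shot bounds in which the $\ln\ln m$ gap of \cite{SM} is replaced by a
constant depending only on $\rho$. They use a one-shot version $\LL(X)$ of the
Arikan--Merhav formula, in which the rate-distortion function is conditioned on
a noisy log-likelihood ratio. A constant gap alone is already available from 3)
when $\rho\ge1$. What is new is that $\LL$ is exactly superadditive, while the
constant in its achievability bound is the smallest one that a superadditive
quantity with a constant-gap converse can have.

Our second contribution is the resulting direct product theorem, for
independent sources that must each meet their own distortion level. An example
shows that it is tight for every $n$ and $\rho$, up to a factor depending only
on $\rho$. Thus the worst-case saving from joint guessing is bounded for
$\rho\le1$ and exponential in $n$ for $\rho>1$.

Our third contribution is to show that $\HH$ cannot take the place of $\LL$.
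We determine its worst-case shortfall from additivity up to $O_\rho(n)$.

\subsection{Organization of the Paper}
Section \ref{setup} fixes the notation, and Section \ref{previous} recalls the
bounds of \cite{SM}. The results are stated in Section \ref{main} and proved in
Section \ref{proofs}. Section \ref{extension} adds side information. Three
lemmas are proved in the Appendix.

\section{Problem Setup}\label{setup}
A {\it source} consists of a random variable $X$ with distribution $P$ on a
finite set $\X$, a finite reproduction alphabet $\hat\X$, a distortion measure
$d:\X\times\hat\X\to[0,\infty)$, and a level $D\ge0$. We assume that $P(x)>0$
and that
\[
\B(x):=\{\hat x\in\hat\X: d(x,\hat x)\le D\}
\]
is nonempty for every $x\in\X$. Logarithms are natural. For $\rho>0$ we put
\[
\alpha:=\frac1{1+\rho},\qquad \sigma:=\max\{1,\rho\},\qquad
\gamma_\rho:=\Gamma(1+\sigma).
\]
Note that $\gamma_\rho=1$ for $\rho\le1$.

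\begin{defi}
A $D$-admissible guessing strategy is a list $\hat x(1),\hat x(2),\ldots$ that
meets every $\B(x)$. Its guessing function is
$G(x):=\min\{j:\hat x(j)\in\B(x)\}$. We write $M_\rho(X)$ for the minimum of
$\E[G(X)^\rho]$ over all such strategies.
\end{defi}

Random infinite lists may be used to bound $M_\rho(X)$ from above. Some
realization is at least as good as the average, and deleting its repeated
entries does no harm.

\begin{defi}
Let $X_1,\ldots,X_n$ be independent sources, each with its own alphabets,
distortion measure $d_i$ and level $D_i$. Their product
$X^n=(X_1,\ldots,X_n)$ is the source with distortion measure
$\max_i\,(d_i(x_i,\hat x_i)-D_i)_+$ and level $0$. Equivalently,
\[
\B(x^n)=\B_1(x_1)\times\cdots\times\B_n(x_n).
\]
\end{defi}

The guesser of a product therefore learns only whether all components of a
guess are acceptable.

We often use the following fact. If $G$ is geometric on $\{1,2,\ldots\}$ with
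mean $1/q$, then
\begin{align}
\E[G^\rho]\le\gamma_\rho\, q^{-\rho},\quad
\text{with strict inequality if }\rho>1. \label{geom}
\end{align}
For $\rho\le1$ this is Jensen's inequality. For $\rho>1$, a sum of $G$
independent unit exponential variables is exponential with mean $1/q$, and we
apply Jensen's inequality to this sum conditionally on $G$.

\section{Previous Study}\label{previous}
Let $H_\alpha$ denote the R\'enyi entropy. Saito and Matsushima defined
\[
\HH(X):=\min_{P_{\hat X|X}:\ \mathbb{P}[\hat X\in\B(X)]=1}H_\alpha(\hat X).
\]

\begin{theorem}[\cite{SM}, in the form that follows from \cite{Arikan}]
\label{SMthm}
With $m=\min\{|\X|,|\hat\X|\}$,
\begin{align}
\HH(X)-\ln(1+\ln m)\le\frac1\rho\ln M_\rho(X)\le\HH(X). \label{SMbounds}
\end{align}
\end{theorem}

The statement in \cite{SM} has $\log_2(1+m)$ in place of $1+\ln m$. We record a
direct derivation from the lossless case \cite{Arikan}.\footnote{The proof in
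\cite{SM} asserts that the cell probabilities of the greedy strategy majorize
those of every other strategy. This can fail. For six equiprobable points and
balls $\{1,2,3\}$, $\{4,5,6\}$, $\{1,2,4,5\}$, the greedy vector $(4,1,1)/6$
does not majorize $(3,3,0)/6$. We do not use that assertion.}
For the upper bound, list the values of an optimal $\hat X$ in order of
decreasing probability. For the lower bound, observe that a strategy guesses
the admissible reproduction $\hat x(G(X))$ losslessly, and that this
reproduction takes at most $m$ values.

To see what Theorem \ref{SMthm} gives for products, let
\[
\mathbb{A}_\rho(X):=\min_Q\frac1\rho\ln\E\bigl[Q(\B(X))^{-\rho}\bigr],
\]
where $Q$ ranges over the distributions on $\hat\X$. Independent guesses from
$Q$ and (\ref{geom}) give $M_\rho\le\gamma_\rho e^{\rho\mathbb{A}_\rho}$. The
choice $Q\propto P_{\hat X}^{\alpha}$ gives $\mathbb{A}_\rho\le\HH$. Also,
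$\mathbb{A}_\rho$ is superadditive, by the factorization (\ref{factor}) below.
Hence
\begin{align}
M_\rho(X^n)\ge\Bigl(1+\sum_{i=1}^n\ln|\hat\X_i|\Bigr)^{-\rho}
\prod_{i=1}^n\frac{M_\rho(X_i)}{\gamma_\rho}. \label{baseline}
\end{align}
The first factor is the gap in (\ref{SMbounds}). Even for $n=2$, it tends to
zero as the alphabets grow. We shall replace it by a constant.

\section{Main Results}\label{main}
\subsection{One-Shot Achievability and Converse Bounds}
We first fix a noise variable whose law depends only on $\rho$. Put
$\varepsilon:=1/5$ if $\rho\le1$. If $\rho>1$, let
$\varepsilon\in(0,1/5]$ be the constant in (\ref{eps}). Let $V$ have the
Laplace density
\[
k(v):=\frac\varepsilon2e^{-\varepsilon|v|},
\]
and let $T$ be independent of $V$, with the gamma density
$t^{\sigma}e^{-t}/\Gamma(1+\sigma)$ on $(0,\infty)$. Set
\[
N:=\ln T+V.
\]

\begin{defi}
For $s:\X\to\mathbb{R}$, let
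\[
Z_s:=\sum_xP(x)e^{\rho s(x)},\qquad P_s(x):=P(x)e^{\rho s(x)}/Z_s.
\]
Let $X'\sim P_s$ be independent of $N$, and put $U:=s(X')+N$. Define
\begin{align}
R(X'|U)&:=\inf_{(Q_u)}\E\Bigl[\ln\frac1{Q_U(\B(X'))}\Bigr], \label{condR}\\
\LL(X)&:=\sup_s\Bigl\{R(X'|U)-\frac1\rho\KL(P_s\|P)\Bigr\}, \label{defL}
\end{align}
where the infimum is over Borel families $(Q_u)_{u\in\mathbb{R}}$ of
distributions on $\hat\X$.
\end{defi}

Expression (\ref{condR}) is the conditional rate-distortion function under an
almost-sure distortion constraint (see, e.g., \cite{Kostina} for the
unconditional form). Up to a shift, $U$ is a noisy observation of
$\frac1\rho\ln(P_s/P)(X')$.

\begin{theorem}[Achievability]\label{ach}
For every source and every $\rho>0$,
\begin{align}
\frac1\rho\ln M_\rho(X)\le\LL(X)+\frac1\rho\ln\gamma_\rho. \label{achbound}
\end{align}
\end{theorem}

\begin{theorem}[Converse]\label{conv}
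For every source and every $\rho>0$,
\begin{align}
\frac1\rho\ln M_\rho(X)\ge\LL(X)-C_\rho,\qquad
C_\rho:=\ln\frac2\varepsilon+1+\frac{\varepsilon^2}2+\frac{\varepsilon^2}\rho.
\label{convbound}
\end{align}
\end{theorem}

\begin{remark}
Taking $Q_u$ constant in (\ref{condR}) and applying Jensen's inequality gives
$\LL\le\mathbb{A}_\rho\le\HH$. For $\rho\le1$, the bound (\ref{achbound}) is
therefore never worse than the achievability bound in (\ref{SMbounds}).
\end{remark}

\subsection{Products of Independent Sources}
\begin{theorem}[Direct product]\label{product}
For every $\rho>0$, every $n$, and all independent sources $X_1,\ldots,X_n$,
\begin{align}
\LL(X^n)\ge\sum_{i=1}^n\LL(X_i). \label{super}
\end{align}
Consequently, with $c_\rho:=e^{-\rho C_\rho}$,
\begin{align}
M_\rho(X^n)\ge c_\rho\prod_{i=1}^n\frac{M_\rho(X_i)}{\gamma_\rho}. \label{dp}
\end{align}
In particular,
\begin{align}
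M_\rho(X^n)\ge\frac1{30}\prod_{i=1}^nM_\rho(X_i)\qquad(0<\rho\le1).
\label{dp30}
\end{align}
\end{theorem}

For $\rho=1$, this says that the optimal value of min-sum set cover is
supermultiplicative up to one absolute constant, for any number of factors.
The next theorem shows that only the constant in (\ref{dp}) can be improved.

\begin{theorem}\label{sharp}
For every $\rho>0$ and every $n$,
\[
c_\rho\,\gamma_\rho^{-n}\le
\inf\frac{M_\rho(X^n)}{\prod_{i=1}^nM_\rho(X_i)}\le\gamma_\rho^{1-n},
\]
where the infimum is over all independent sources $X_1,\ldots,X_n$.
\end{theorem}

\begin{remark}
Suppose a superadditive quantity satisfied (\ref{convbound}) with some
constant, and (\ref{achbound}) with a number smaller than $\gamma_\rho$. Then
(\ref{dp}) would hold with that number, contradicting Theorem \ref{sharp} for
large $n$. In this sense the constant in (\ref{achbound}) is optimal. We do not
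know the best value of $c_\rho$. In particular, we do not know whether $1/30$
can be replaced by $1$ in (\ref{dp30}).
\end{remark}

The R\'enyi quantity behaves differently.

\begin{theorem}\label{renyi}
For $n\ge2$ and $m\ge3$, let
\[
\Delta_\rho(n,m):=\sup\Bigl\{\sum_{i=1}^n\HH(X_i)-\HH(X^n)\Bigr\},
\]
where the supremum is over independent sources with $|\hat\X_i|\le m$. There
is a constant $C'_\rho$, depending only on $\rho$, such that
\[
\bigl|\Delta_\rho(n,m)-(n-1)\ln\ln m\bigr|\le C'_\rho\,n.
\]
\end{theorem}

\begin{remark}
In the example used for Theorem \ref{renyi}, one copy has
$\HH(X)=\ln\ln m+O_\rho(1)$, while $n$ copies together have
$\HH(X^n)\le\ln\ln m+O_\rho(n)$. The same source has
$M_\rho(X)\le2\gamma_\rho$. Thus neither a constant gap nor an alphabet-free
direct product theorem is possible with $\HH$.
\end{remark}

\section{Proofs of the Main Results}\label{proofs}
We use repeatedly the identity
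\begin{align}
\frac1\rho\KL(P_s\|P)=\E[s(X')]-\frac1\rho\ln Z_s. \label{KLid}
\end{align}
Also, a direct integration gives
\begin{align}
\varepsilon\,\E|V+a|=1+\chi(\varepsilon a),\qquad
\chi(a):=|a|-1+e^{-|a|}. \label{chi}
\end{align}
The function $\chi$ is even and $1$-Lipschitz, and $\chi(a)\le a^2/2$.

\subsection{Proof of the Achievability Bound (\ref{achbound})}
The strategy is random. Around time $t$ it draws from a smoothed version of
$Q_{\ln t}$. Smoothing a fractional schedule before sampling is familiar from
rounding algorithms \cite{BBFT}. Here the smoothing must cost nothing, since any
loss would be paid $n$ times in (\ref{dp}). The first lemma ensures this.

Let $F_T$ and $f_T$ be the distribution function and the density of $T$, and put
\[
K_\sigma:=\sup_{t>0}\frac{2F_T(t)(1-F_T(t))}{f_T(t)}.
\]
The ratio is continuous and has finite limits at $0$ and $\infty$, so
$K_\sigma<\infty$. For $\sigma=1$ it equals $2F_T(t)(1+1/t)$, and
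$F_T(t)\le\min\{1,t/e\}$. Hence $K_1\le2(1+1/e)<3$.

\begin{lem}\label{hit}
Suppose that $\varepsilon\le1/5$ and $\varepsilon K_\sigma\le3/5$. Let $h$ be a
Borel function on $\mathbb{R}$ that lies between two positive constants, and put
$\Lambda(t):=t\int k(v-\ln t)h(v)\,dv$. If $\E[\ln h(N)]=0$, then
\[
\int_0^\infty\sigma t^{\sigma-1}e^{-\Lambda(t)}\,dt\le\Gamma(1+\sigma).
\]
\end{lem}

The second lemma passes from continuous time to the number of guesses.

\begin{lem}\label{count}
For every $\rho>1$ there is an $\eta_\rho>0$ with the following property. Let
$c\ge0$, and let $\mu$ be a Borel function such that
\[
c\,w\,e^{-\eta_\rho|\ln w|}\le\mu(w)\le c\,w\,e^{\eta_\rho|\ln w|}\qquad(w>0).
\]
Let $W$ be a unit exponential variable and, given $W$, let $G-1$ be Poisson
with mean $\mu(W)$. Then $\E[G^\rho]\le\E[(W+\mu(W))^\rho]$.
\end{lem}

The lemmas are proved in Appendices \ref{apphit} and \ref{appcount}. For
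$\rho>1$ we set
\begin{align}
\varepsilon:=\min\Bigl\{\frac15,\ \frac3{5K_\sigma},\ \frac{\eta_\rho}3\Bigr\}.
\label{eps}
\end{align}
The hypothesis of Lemma \ref{hit} on $\varepsilon$ then holds for every
$\rho>0$.

\medskip
{\it Step 1: choice of $s$.}
For a distribution $\pi$ with full support on $\X$, maximize
$\sum_x\pi(x)\ln q_x$ over the polytope of vectors $q=(Q(\B(x)))_{x\in\X}$. By
strict concavity, the maximizer $q(\pi)$ is unique and continuous in $\pi$.
Moving an optimal $Q$ toward the point mass at $\hat x$ cannot increase the
objective. Therefore $\sum_{x:\hat x\in\B(x)}\pi(x)/q_x(\pi)\le1$ for every
$\hat x$, and in particular
\begin{align}
\pi(x)\le q_x(\pi)\le1. \label{kkt}
\end{align}

Fix $b>\max_x\ln(1/P(x))$. For $s\in[0,b]^{\X}$, let $\pi_{s,u}$ be the
conditional distribution of $X'$ given $U=u$. Define
\[
\Phi(s)(x):=\E\bigl[-\ln q_x(\pi_{s,\,s(x)+N})\bigr]\ge0.
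\]
The density of $N$ is a mixture of translates of $k$, so its logarithm is
$\varepsilon$-Lipschitz. It follows that
\begin{align}
\pi_{s,u}(x)\ge P(x)e^{-(\rho+\varepsilon)b}. \label{floor}
\end{align}
By (\ref{kkt}), (\ref{floor}) and bounded convergence, $\Phi$ is continuous.
Moreover, (\ref{kkt}) and Bayes' rule give
\begin{align}
\Phi(s)(x)\le-\ln P_s(x)-\KL(P_{U|X'=x}\|P_U)\le-\ln P_s(x). \label{Phibound}
\end{align}

By Brouwer's theorem, there is an $s\in[0,b]^{\X}$ with $s=\min\{\Phi(s),b\}$
coordinatewise. Let $x^*$ maximize $s$. Then $P_s(x^*)\ge P(x^*)$, so
(\ref{Phibound}) yields $s(x^*)<b$. The truncation at $b$ is therefore inactive
in every coordinate, and $s=\Phi(s)$.

Choose a Borel family $(Q_u)$ with $Q_u(\B(x))=q_x(\pi_{s,u})$ for all $x$. This
is possible because a linear map of a simplex onto a polytope has a piecewise
linear right inverse. This family attains the infimum in (\ref{condR}), and
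\begin{align}
s(x)=-\E\bigl[\ln Q_{s(x)+N}(\B(x))\bigr]\qquad(x\in\X). \label{fixed}
\end{align}
Hence $R(X'|U)=\E[s(X')]$, and (\ref{KLid}) gives
\begin{align}
\LL(X)\ge\frac1\rho\ln Z_s. \label{LZ}
\end{align}

\medskip
{\it Step 2: the strategy.}
Take a Poisson process of rate one on $(0,\infty)$. At each of its points $t$,
make an independent guess from
\[
\tilde Q_t:=\int(k-k')(u-\ln t)\,Q_u\,du.
\]
This is a probability distribution because $|k'|\le\varepsilon k$ and
$\int k'=0$.

Fix $x$. The guesses inside and outside $\B(x)$ form two independent Poisson
processes. Their mean numbers of points in $(0,t]$ are, respectively,
\[
\Lambda_x(t)=t\int k(u-\ln t)\,Q_u(\B(x))\,du,\qquad
\bar\Lambda_x(t)=t\int k(u-\ln t)\bigl(1-Q_u(\B(x))\bigr)du.
\]
Let $\tau$ be the time of the first guess in $\B(x)$. Put $g:=e^{s(x)}$ and
$h(v):=g\,Q_{s(x)+v}(\B(x))$. By (\ref{kkt}) and (\ref{floor}), $h$ lies between
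two positive constants. By (\ref{fixed}), $\E[\ln h(N)]=0$. In the notation of
Lemma \ref{hit}, we have
$\mathbb{P}[\tau>gt]=e^{-\Lambda_x(gt)}=e^{-\Lambda(t)}$. Therefore
\begin{align}
\E[\tau^\sigma]\le\Gamma(1+\sigma)\,g^\sigma. \label{taubound}
\end{align}

\medskip
{\it Step 3: counting guesses.}
The variable $W:=\Lambda_x(\tau)$ is unit exponential. Put
$\mu:=\bar\Lambda_x\circ\Lambda_x^{-1}$. Then $\tau=W+\mu(W)$ and, given $W$,
the number $G(x)-1$ of failed guesses is Poisson with mean $\mu(W)$.

If $\rho\le1$, then $\E[G(x)]=1+\E[\mu(W)]=\E[\tau]\le g$. Hence
$\E[G(x)^\rho]\le g^\rho$.

Suppose that $\rho>1$. Since $|k'|\le\varepsilon k$, the derivative of
$\ln\Lambda_x$ with respect to $\ln t$ lies in $[1-\varepsilon,1+\varepsilon]$.
The same holds for $\bar\Lambda_x$, unless it vanishes identically. Thus either
$\mu\equiv0$, or the derivative of $\ln\mu$ with respect to $\ln w$ is within
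$2\varepsilon/(1-\varepsilon)\le\eta_\rho$ of $1$. Lemma \ref{count} applies
with $c=\mu(1)$, and (\ref{taubound}) gives
$\E[G(x)^\rho]\le\E[\tau^\rho]\le\gamma_\rho g^\rho$.

In both cases, averaging over $x\sim P$ gives $M_\rho(X)\le\gamma_\rho Z_s$.
Together with (\ref{LZ}), this proves (\ref{achbound}). \hfill\IEEEQED

\subsection{Proof of the Converse Bound (\ref{convbound})}
Fix $s$ and an optimal strategy with guessing function $G$. Put
\[
\ell:=\frac1\rho\ln\frac{M_\rho(X)}{Z_s},\qquad \xi:=\ln G(X')-s(X')-\ell,
\]
so that $\E[e^{\rho\xi}]=1$. For each $u$, the function
\[
f_u(t):=\frac1t\,k(\ln t-u-\ell+\E N)
\]
is a decreasing probability density on $(0,\infty)$. Let $Q_u$ give mass
$\int_{j-1}^jf_u$ to the $j$-th guess, with the remaining mass placed
arbitrarily. Then $Q_u(\B(x))\ge f_u(G(x))$, and so
\begin{align}
R(X'|U)&\le\E[\ln G(X')]+\ln\frac2\varepsilon
 +\varepsilon\,\E\bigl|\xi-(N-\E N)\bigr| \notag\\
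&\le\E[s(X')]+\ell+\ln\frac2\varepsilon
 +\E\bigl[\xi+\varepsilon|\xi|\bigr]+\varepsilon\,\E|N-\E N|. \label{convstep}
\end{align}

We bound the last two terms. For $a=\pm\varepsilon$,
\[
\sup_y\{(1+a)y-e^y+1\}=(1+a)\ln(1+a)-a\le\varepsilon^2.
\]
Thus $y+\varepsilon|y|\le e^y-1+\varepsilon^2$ for all $y$. Taking $y=\rho\xi$
gives $\E[\xi+\varepsilon|\xi|]\le\varepsilon^2/\rho$. Next,
$\mathrm{Var}(\ln T)=\sum_{j\ge1}(\sigma+j)^{-2}<1$, so (\ref{chi}) gives
$\varepsilon\,\E|N-\E N|\le1+\varepsilon^2/2$.

Substituting these bounds into (\ref{convstep}) and subtracting (\ref{KLid}),
we obtain
\[
R(X'|U)-\frac1\rho\KL(P_s\|P)\le\frac1\rho\ln M_\rho(X)+C_\rho.
\]
Taking the supremum over $s$ proves (\ref{convbound}). \hfill\IEEEQED

\subsection{Proof of Theorem \ref{product}}
By induction, it suffices to prove (\ref{super}) for $n=2$. The point is that
one noise variable can serve both components, as in the entropy inequality of
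Kaimanovich and Vershik \cite{KV}.

Given $s_1$ and $s_2$, take $s(x_1,x_2):=s_1(x_1)+s_2(x_2)$. Then $X_1'$ and
$X_2'$ are independent, and the relative entropies add. Let $(Q_u)$ be any
family on $\hat\X_1\times\hat\X_2$. Let $Q^{(2)}_u$ be the second marginal of
$Q_u$. Let $Q^{(1)}_{u,x_2}$ be its first marginal conditioned on
$\hat x_2\in\B_2(x_2)$, taken to be uniform if this event has mass zero. Then
\begin{align}
Q_u\bigl(\B_1(x_1)\times\B_2(x_2)\bigr)
=Q^{(1)}_{u,x_2}(\B_1(x_1))\;Q^{(2)}_u(\B_2(x_2)). \label{factor}
\end{align}
Given $X_2'=x_2$, the variable $U$ is a fixed shift of $s_1(X_1')+N$. Hence
\[
\E\bigl[-\ln Q^{(1)}_{U,X_2'}(\B_1(X_1'))\bigr]\ge R\bigl(X_1'\,|\,s_1(X_1')+N\bigr).
\]
Conditioning on $X_1'$ instead gives
\[
\E\bigl[-\ln Q^{(2)}_U(\B_2(X_2'))\bigr]\ge R\bigl(X_2'\,|\,s_2(X_2')+N\bigr).
\]
Add these inequalities, take the infimum over $(Q_u)$, subtract the relative
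entropy terms, and take the supremum over $s_1,s_2$. This proves (\ref{super}).

Now apply Theorem \ref{conv} once, to $X^n$, and Theorem \ref{ach} to each
$X_i$. The result is (\ref{dp}). For $\rho\le1$ we have
$\rho C_\rho\le\ln10+1.06<\ln30$, which gives (\ref{dp30}). \hfill\IEEEQED

\subsection{Proof of Theorem \ref{sharp}}
The lower bound is (\ref{dp}). For $\rho<1$, constant sources give the upper
bound.

Let $\rho\ge1$, and let $a\ge2$ and $r\ge1$ be integers. Take
$\hat\X=\{1,\ldots,ar\}$, let $X$ be a uniformly random $r$-element subset of
$\hat\X$, and let $\B(x)=x$. For a fixed $t$, any $t$ distinct guesses all fail
with probability $\binom{ar-t}{r}/\binom{ar}{r}$. This tends to $(1-1/a)^t$ as
$r\to\infty$. By Fatou's lemma,
$\liminf_{r\to\infty}M_\rho(X)\ge\E[G_a^\rho]$, where $G_a$ is geometric with
mean $a$. Since $G_a/a$ converges in law to a unit exponential variable,
$\liminf_{a\to\infty}a^{-\rho}\E[G_a^\rho]\ge\gamma_\rho$.

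For $n$ independent copies of $X$, a uniformly random guess succeeds with
probability $a^{-n}$, whatever the source value is. By (\ref{geom}),
$M_\rho(X^n)\le\gamma_\rho a^{n\rho}$. Letting $r\to\infty$ and then
$a\to\infty$ proves the upper bound. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{renyi}}
Here and in Appendix \ref{apptail}, $c$ and $C$ denote positive constants that
depend only on $\rho$ and may change from line to line. For real $t>0$, let
$\delta_X(t)$ be the least probability that a list of at most $t$ guesses misses
$\B(X)$. Put
\[
\Psi(X):=\int_0^\infty\bigl(t^\rho\delta_X(t)\bigr)^\alpha\,\frac{dt}t.
\]
The next lemma is proved in Appendix \ref{apptail}.

\begin{lem}\label{tail}
For every source, $\bigl|\HH(X)-\frac1{1-\alpha}\ln\Psi(X)\bigr|\le C$.
\end{lem}

{\it Lower bound on $\Delta_\rho(n,m)$.}
Let $J:=\lfloor\log_2m\rfloor$ and $\hat\X:=\{1,\ldots,2^J\}$. Choose a level
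$j\in\{1,\ldots,J\}$ with probability $2^{-\rho j}/J$, and the level $j=0$ with
the remaining probability. Given $j$, let $X$ be a uniformly random subset of
$\hat\X$ of size $2^{J-j}$. Let $\B(x)=x$.

For $1\le j\le J$ and $t\in[2^{j-2},2^{j-1}]$, the union bound gives
$\delta_X(t)\ge2^{-\rho j}/(2J)$. Each of these $J$ intervals contributes at
least $cJ^{-\alpha}$ to $\Psi(X)$. By Lemma \ref{tail},
\[
\HH(X)\ge\ln J-C.
\]
On the other hand, the uniform distribution $Q$ satisfies
$\E[Q(\B(X))^{-\rho}]\le2$. For $n$ independent copies, uniform random guessing
and (\ref{geom}) give $M_\rho(X^n)\le\gamma_\rho2^n$. By (\ref{SMbounds}),
\[
\HH(X^n)\le\frac1\rho\ln(\gamma_\rho2^n)+\ln(1+nJ\ln2)\le\ln J+Cn.
\]
Therefore $\Delta_\rho(n,m)\ge(n-1)\ln\ln m-Cn$.

\medskip
{\it Upper bound on $\Delta_\rho(n,m)$.}
We first show that any two independent sources satisfy
\begin{align}
\HH(X_1,X_2)\ge\HH(X_1)+\frac1\rho\ln M_\rho(X_2)-C. \label{mixed}
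\end{align}
Run the greedy strategy for $X_2$, in which each guess covers as much uncovered
probability as possible. Let $G$ be its guessing function and
$p_i:=\mathbb{P}[G(X_2)=i]$, so that $p_1\ge p_2\ge\cdots$. For each $l\ge0$
with $p_{2^l}>0$, put
\[
\mathcal{C}_l:=\{x_2:2^l\le G(x_2)<2^{l+1}\},\qquad
w_l:=\mathbb{P}[X_2\in\mathcal{C}_l],\qquad r_l:=w_l/p_{2^l}.
\]
By greediness, no guess covers more than probability $w_l/r_l$ of
$\mathcal{C}_l$. We claim that
\begin{align}
\sum_lw_lr_l^\rho\ge c\,M_\rho(X_2). \label{cells}
\end{align}
To see this, let $a_l:=2^{l(1+\rho)}p_{2^l}$ and $A:=\sum_{l\ge0}a_l$. Then
$M_\rho(X_2)\le2^\rho A$. If $a_0\ge A/2$, the term $w_0r_0^\rho=a_0$ suffices.
Otherwise, use $w_l\ge2^lp_{2^{l+1}}$ and H\"older's inequality to get
\[
\sum_lw_lr_l^\rho\ge c\sum_{l:a_l>0}\frac{a_{l+1}^{1+\rho}}{a_l^\rho}
\ge c\,\frac{(A-a_0)^{1+\rho}}{A^\rho}\ge cA.
\]
This proves (\ref{cells}).

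Now take any list of at most $t$ guesses for $(X_1,X_2)$. By Markov's
inequality, at least half of the probability of $\mathcal{C}_l$ lies on points
$x_2$ for which at most $2t/r_l$ guesses have an acceptable second component.
Only these guesses can succeed when $X_2=x_2$. By independence,
\[
t^\rho\delta_{(X_1,X_2)}(t)\ge2^{-1-\rho}\sum_lw_lr_l^\rho\,
\Bigl(\frac{2t}{r_l}\Bigr)^\rho\delta_{X_1}\Bigl(\frac{2t}{r_l}\Bigr).
\]
Raise both sides to the power $\alpha$, use concavity with weights proportional
to $w_lr_l^\rho$, and integrate against $dt/t$. By (\ref{cells}), this gives
$\Psi(X_1,X_2)\ge c\,M_\rho(X_2)^\alpha\,\Psi(X_1)$. Since
$\alpha/(1-\alpha)=1/\rho$, Lemma \ref{tail} yields (\ref{mixed}).

Finally, apply (\ref{mixed}) to $X_1$ and $(X_2,\ldots,X_n)$. By (\ref{dp}) and
(\ref{SMbounds}),
\[
\HH(X^n)\ge\sum_{i=1}^n\HH(X_i)
-(n-1)\Bigl(\ln(1+\ln m)+\frac1\rho\ln\gamma_\rho\Bigr)-C.
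\]
Hence $\Delta_\rho(n,m)\le(n-1)\ln\ln m+Cn$. \hfill\IEEEQED

\section{Extension: Guessing with Side Information}\label{extension}
Suppose that the guesser observes a finite random variable $Y$ and may choose a
strategy for each of its values. Let $X_y$ be the source $X$ conditioned on
$Y=y$, restricted to its support. The optimal moment is
$M_\rho(X|Y)=\sum_yP_Y(y)M_\rho(X_y)$. Define
\[
\LL(X|Y):=\frac1\rho\ln\sum_yP_Y(y)\,e^{\rho\LL(X_y)}.
\]

\begin{cor}
For every $\rho>0$,
\[
\LL(X|Y)-C_\rho\le\frac1\rho\ln M_\rho(X|Y)\le\LL(X|Y)+\frac1\rho\ln\gamma_\rho.
\]
If the pairs $(X_1,Y_1),\ldots,(X_n,Y_n)$ are independent, then
\[
M_\rho(X^n|Y^n)\ge c_\rho\prod_{i=1}^n\frac{M_\rho(X_i|Y_i)}{\gamma_\rho}.
\]
\end{cor}

\begin{IEEEproof}
For the first claim, exponentiate (\ref{achbound}) and (\ref{convbound}) for
each $X_y$, and average over $y$. For the second, note that the sources remain
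independent given $Y^n=y^n$. Apply (\ref{dp}) conditionally, and average over
the product distribution of $Y^n$.
\end{IEEEproof}

\appendices
\section{Proof of Lemma \ref{hit}}\label{apphit}
We drop the assumption $\E[\ln h(N)]=0$ and prove the implication
\begin{align}
\int_0^\infty t^{\sigma-1}e^{-\Lambda(t)}\,dt=\Gamma(\sigma)
\quad\Longrightarrow\quad\E[\ln h(N)]\le0. \label{imp}
\end{align}
This suffices. If the lemma failed for $h$, then $ah$ would satisfy the
hypothesis of (\ref{imp}) for some $a>1$, although
$\E[\ln(ah(N))]=\ln a>0$. The argument uses monotone transport and integration
by parts, in the manner of Talagrand \cite{Talagrand}.

\medskip
{\it Step 1: transport.}
The function $\Lambda$ is continuously differentiable, lies between two positive
multiples of $t$, and satisfies $t\Lambda'(t)\ge(1-\varepsilon)\Lambda(t)$. By
the hypothesis of (\ref{imp}), there is an increasing $C^1$ bijection $\varphi$
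of $(0,\infty)$ such that
\begin{align}
\varphi(t)^{\sigma-1}e^{-\Lambda(\varphi(t))}\varphi'(t)=t^{\sigma-1}e^{-t}.
\label{transport}
\end{align}
Put $y(t):=\ln(\varphi(t)/t)$ and $z(t):=ty'(t)>-1$. Comparing the integrals of
the two sides of (\ref{transport}) near $0$ and near $\infty$ shows that $y$ is
bounded. Since $\varphi'=e^y(1+z)$, taking logarithms in (\ref{transport}) gives
\begin{align}
\Lambda(\varphi(t))=t+\sigma y(t)+\ln(1+z(t)). \label{logid}
\end{align}

From now on, $y$ and $z$ inside expectations are evaluated at $T$. Integration
by parts gives $\E[z/T]=\E[y']=\E[y]-\sigma\E[y/T]$. All terms are integrable,
because $y$ is bounded and $z>-1$. Define
\[
\theta(a):=a-\ln(1+a),\qquad \beta:=\E[\theta(z)/T]\ge0,\qquad
\omega:=\E[y]-\beta.
\]
Dividing (\ref{logid}) by $t$ and taking expectations shows that $\beta$ is
finite and that
\begin{align}
\E\bigl[\Lambda(\varphi(T))/T\bigr]=1+\omega. \label{omega}
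\end{align}
By (\ref{transport}), the left side equals
$\int t^{\sigma-1}\Lambda e^{-\Lambda}\,dt/\Gamma(1+\sigma)$. Another
integration by parts gives
$\int t^\sigma\Lambda'e^{-\Lambda}\,dt=\Gamma(1+\sigma)$. Hence
$0<1+\omega\le1/(1-\varepsilon)$, so that $-1<\omega\le1/4$.

\medskip
{\it Step 2: Jensen's inequality.}
Integrating over $V$ first and using (\ref{omega}), we find
\[
\E\Bigl[h(N)\,e^{y}\,\frac{k(V-y)}{k(V)}\Bigr]
=\E\Bigl[\frac{\varphi(T)}T\int k(v-\ln\varphi(T))\,h(v)\,dv\Bigr]=1+\omega.
\]
Jensen's inequality and (\ref{chi}) now give
\begin{align}
\E[\ln h(N)]\le\ln(1+\omega)-\E[y]+\E[\chi(\varepsilon y)]
=-\theta(\omega)-\beta+\E[\chi(\varepsilon y)]. \label{jensen}
\end{align}

\medskip
{\it Step 3: the last term.}
Split $z=z_1+z_2$, where $z_1:=\min\{z,4\}$ and $z_2:=(z-4)_+$. Put
\[
A_1:=\E[z_1^2/T],\qquad A_2:=\E[z_2/T].
\]
The function $\theta(a)/a^2=\int_0^1r(1+ra)^{-1}dr$ is decreasing, and
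$\theta(4)/16>1/7$. Also, $\theta$ is convex with $\theta'(4)=4/5$. Therefore
\begin{align}
\theta(\omega)\ge\frac{\omega^2}7,\qquad
\beta\ge\frac{A_1}7+\frac{4A_2}5. \label{thetabounds}
\end{align}

Let $y_i$ be the primitive of $z_i(t)/t$ with $\E[y_i(T)]=0$. Then
$y=(\omega+y_1)+(\beta+y_2)$. The Poincar\'e inequality for the gamma
distribution, i.e., the spectral gap of the Laguerre operator \cite{BGL}, states
that $\mathrm{Var}\,f(T)\le\E[Tf'(T)^2]$ for square-integrable $C^1$ functions
$f$. It gives $\E[y_1^2]\le A_1$. With $\tilde T$ an independent copy of $T$,
\[
\E|y_2|\le\E|y_2(T)-y_2(\tilde T)|
=\int_0^\infty2F_T(t)(1-F_T(t))\frac{z_2(t)}t\,dt\le K_\sigma A_2.
\]
Since $\chi(a+a')\le a^2/2+|a'|$, it follows that
\[
\E[\chi(\varepsilon y)]\le\frac{\varepsilon^2}2(\omega^2+A_1)
+\varepsilon\beta+\varepsilon K_\sigma A_2.
\]
Insert this into (\ref{jensen}) and use (\ref{thetabounds}):
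\[
\E[\ln h(N)]\le-\Bigl(\frac17-\frac{\varepsilon^2}2\Bigr)\omega^2
-\Bigl(\frac{1-\varepsilon}7-\frac{\varepsilon^2}2\Bigr)A_1
-\Bigl(\frac{4(1-\varepsilon)}5-\varepsilon K_\sigma\Bigr)A_2.
\]
All three brackets are positive when $\varepsilon\le1/5$ and
$\varepsilon K_\sigma\le3/5$. This proves (\ref{imp}). \hfill\IEEEQED

\section{Proof of Lemma \ref{count}}\label{appcount}
Let $\psi(a):=\E[(1+\Pi_a)^\rho]$, where $\Pi_a$ is Poisson with mean $a$.
Expand to second order on the event $|\Pi_a-a|\le a/2$, whose complement
contributes an exponentially small amount. Since $\E|\Pi_a-a|^3=O(a^{3/2})$, we
obtain
\begin{align}
\psi(a)=a^\rho+\frac{\rho(\rho+1)}2a^{\rho-1}+o(a^{\rho-1})\qquad(a\to\infty).
\label{psi}
\end{align}
The function $\zeta(a,w):=(a+w)^\rho-\psi(a)$ is continuous. By (\ref{psi}), its
absolute value is at most a constant times $(1+a)^{\rho-1}(1+w)^\rho$. We must
show that $\E[\zeta(\mu(W),W)]\ge0$.

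Suppose that the lemma is false. Then there are functions $\mu_j$ that satisfy
its hypothesis with parameters $c_j$ and $\eta_j\to0$, and for which
$\E[\zeta(\mu_j(W),W)]<0$. We may assume that $\eta_j\le1$ and that
$c_j\to c\in[0,\infty]$. The bound $\mu_j(w)\le c_j(1+w)^2$ justifies dominated
convergence in both of the following cases.

If $c<\infty$, then
\[
\E[\zeta(\mu_j(W),W)]\to\Gamma(1+\rho)(1+c)^\rho-\E[(1+\Pi_{cW})^\rho].
\]
The variable $1+\Pi_{cW}$ is geometric with mean $1+c$, so the limit is positive
by (\ref{geom}).

If $c=\infty$, then (\ref{psi}) gives
\[
c_j^{1-\rho}\,\E[\zeta(\mu_j(W),W)]\to
\rho\,\E\Bigl[W^{\rho-1}\Bigl(W-\frac{\rho+1}2\Bigr)\Bigr]
=\frac{\rho-1}2\,\Gamma(1+\rho)>0.
\]
Both cases contradict the choice of $\mu_j$. \hfill\IEEEQED

\section{Proof of Lemma \ref{tail}}\label{apptail}
Note that $\rho\alpha=1-\alpha$. Let $p_1\ge p_2\ge\cdots$ be the probabilities
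of any admissible reproduction, padded with zeros. Guessing its most likely
values shows that $\delta_X(t)\le\sum_{l\ge j}2^lp_{2^l}$ for $t\ge2^j$. By the
subadditivity of $a\mapsto a^\alpha$,
\[
\Psi(X)\le C+C\sum_{j\ge0}2^{j(1-\alpha)}\sum_{l\ge j}2^{l\alpha}p_{2^l}^\alpha
\le C+C\sum_{l\ge0}2^lp_{2^l}^\alpha\le C\sum_ip_i^\alpha.
\]
The last step uses the monotonicity of $(p_i)$ and $\sum_ip_i^\alpha\ge1$.

For the reverse inequality we use the standard doubling construction (see,
e.g., \cite{GMS}). Concatenate lists that attain
$\delta_X(1),\delta_X(2),\delta_X(4),\ldots$, and reproduce $X$ by the first
acceptable guess. For $j\ge0$, the $j$-th block has at most $2^j$ entries. It is
used with probability at most $\delta_X(2^{j-1})$, where $\delta_X(1/2)=1$. By
concavity and the monotonicity of $\delta_X$, this reproduction satisfies
\[
\sum_ip_i^\alpha\le\sum_{j\ge0}2^{j(1-\alpha)}\delta_X(2^{j-1})^\alpha
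\le C\,\Psi(X).
\]
Taking logarithms in the two bounds proves the lemma. \hfill\IEEEQED

\end{document}
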